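# On Learning versus Refutation by Circuits of Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vadhan (COLT 2017) showed that PAC learning is equivalent to refuting systems of equations with random right-hand sides. We prove unconditional lower bounds for this exact form of refutation, in which the refuter only has to show that *some* equation fails. The bounds hold for monotone circuits of any depth whose gates are arbitrary semidefinite programs. The circuit is fixed before the system is sampled, and its size accounts for the inverse precision of its gates.

For fixed $k\ge 3$ and $\epsilon>0$, such circuits need size $\exp(s^{\Omega(1)})$ to refute random $k$-SAT with $s$ variables and $s^{k/2-\epsilon}$ clauses. For a single program we obtain the optimal exponent up to logarithmic factors. More generally, small circuits that refute the dual of a concept class, on all sufficiently large pools of examples, yield a statistical query learner for the class under every known distribution. In the other direction, a deterministic distribution-free statistical query learner yields a refuter with one gate. The proofs use random deletion of constraints, which preserves satisfiability, in place of noise.

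## 1. Introduction

The main evidence that DNF formulas are hard to learn comes from a conjecture about refutation. Daniely and Shalev-Shwartz (2016) assume that no fixed polynomial number of clauses suffices to refute random $k$-SAT efficiently for all $k$. Vadhan (2017) explained why refutation appears here: learning a class $\mathcal P$ is equivalent to refuting systems of equations from its dual $\mathcal P^*$ with random right-hand sides ("RRHS-refutation").

The best known refutation algorithms for random $k$-SAT are semidefinite programs (SDPs), so one would like to prove the conjecture at least for algorithms built from SDPs. It is known for the sum-of-squares hierarchy (Grigoriev, 2001; Schoenebeck, 2008; Kothari et al., 2017). For arbitrary SDPs, Lee, Raghavendra, and Steurer (2015) proved lower bounds for approximating constraint satisfaction problems, and these have recently been made exponential (Kothari and Lin, 2026; arXiv:2612.35578). For random formulas, Brown-Cohen and Raghavendra (2020) treat arbitrary linear programs, but only for *strong* refutation, which certifies that a constant fraction of the clauses must fail. The conjecture and Vadhan's equivalence concern *exact* refutation. This can be much easier, as Gaussian elimination shows.

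In this paper, we prove lower bounds for exact refutation of random systems by *circuits* of SDPs. Each gate solves an SDP whose constraints are switched on by the input or by earlier gates. The model contains monotone Boolean circuits and semidefinite extended formulations. It also lets conclusions drawn by one relaxation be added to the next, for any number of rounds.

For random $k$-SAT with $s$ variables and $s\le n\le s^{k/2-\epsilon}$ clauses, we show that the size $S$ of a refuter satisfies
$$\log S=\tilde\Omega\big((s^{k/2}/n)^{2/(k-2)}\big)\ \text{ for one SDP},\qquad \log S=\tilde\Omega\big((s^{k/2}/n)^{2/(k+6)}\big)\ \text{ for a circuit.}$$
Thus the conjecture holds in this model, all the way to the spectral threshold. The first bound matches the algorithms of Raghavendra, Rao, and Schramm (2017) up to logarithmic factors in the exponent.

Both bounds follow from a general criterion (Theorem 7), which asks only for the moments of the correlation between two planted solutions. The criterion also gives an analogue of Vadhan's theorem (Theorem 5). Refutation by SDP circuits lies between distribution-free statistical query learning and statistical query learning under every known distribution.

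The proof has two parts. First, averaging any positive semidefinite (PSD) matrix-valued function over random deletions brings it exponentially close to a PSD polynomial of low degree. This handles one SDP. Second, we use the bound for one SDP to approximate every gate by a DNF whose width does not grow with the depth of the circuit.

The results have limitations. A gate that detects infeasibility with margin $\delta$ is charged size at least $1/\delta$. Our learner is efficient in queries and tolerance, with no bound on its running time. For DNF our exponential lower bound allows quasipolynomially many equations, so Vadhan's question about exponentially many equations remains open.

## 2. Learning vs. Semidefinite Refutation

Let $X$ be a finite set of assignments and $\Omega$ a set of $N\ge2$ constraints. Write $\mathrm{Sat}(x)\subseteq\Omega$ for the constraints that $x$ satisfies. A system $G\subseteq\Omega$ is satisfiable if $G\subseteq \mathrm{Sat}(x)$ for some $x$. We set $\mathrm{viol}(G,x)=|G\setminus \mathrm{Sat}(x)|$ and identify sets with their indicator vectors. Logarithms are to base 2.

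A matrix has *PSD rank* at most $r$ if its entries can be written as $\langle U_i,V_j\rangle=\mathrm{tr}(U_iV_j)$ with $r\times r$ real PSD matrices $U_i,V_j$. PSD rank is subadditive, and a nonnegative matrix of rank one has PSD rank one.

**Definition 1** *An* SDP gate of size $R\in\mathbb N$ *has $q\le R$ Boolean inputs. It is given by an upward-closed set $\mathrm{Yes}\subseteq\{0,1\}^q$ and a downward-closed set $\mathrm{No}\subseteq\{0,1\}^q$ such that the matrix*
$$\big(|u\setminus v|-1/R\big)_{u\in \mathrm{Yes},\,v\in \mathrm{No}}$$
*has PSD rank at most $R$. The gate outputs 1 on Yes and 0 on No, and may output either value elsewhere. An* SDP circuit *is an acyclic network of such gates. Its size is the sum of their sizes.*

AND and OR are SDP gates. So is any bounded semidefinite feasibility problem. To see this, let $\mathcal K$ be a compact affine image of an affine section of the $r\times r$ PSD cone, and let $h_1,\dots,h_q:\mathcal K\to[-1,1]$ be affine. Input $i$ switches on the constraint $h_i\le0$. Put $v$ in No if its constraints have a solution $z_v\in\mathcal K$. Put $u$ in Yes if every point of $\mathcal K$ violates one of its constraints by at least $\delta$.

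For $u\in\mathrm{Yes}$, the minimax theorem gives a distribution $\nu_u$ on $u$ with $\sum_i\nu_u(i)h_i\ge\delta$ on $\mathcal K$. Then
$$|u\setminus v|-\delta=\Big(\sum_i\nu_u(i)h_i(z_v)-\delta\Big)+\sum_i(u_i-\nu_u(i))(1-v_i)+\sum_i\nu_u(i)(1-v_i-h_i(z_v)).$$
The values of nonnegative affine functions at points of $\mathcal K$ form a matrix of PSD rank at most $r+1$ (Gouveia, Parrilo, and Thomas, 2013). The other $2q$ terms are nonnegative matrices of rank at most one. So this gate has size $O(r+q+1/\delta)$.

**Definition 2** *An SDP circuit with inputs indexed by $\Omega$* refutes $n$ random constraints *if the following hold, however its gates answer outside their Yes and No sets.*

1. *(Soundness) It outputs 0 on every satisfiable system.*
2. *(Completeness) It outputs 1 with probability at least $2/3$ on the set of $n$ independent uniform samples from $\Omega$.*

Now let $\mathcal P=\{p_x\}_{x\in X}$ be a class of $\pm1$-valued concepts on a finite domain. A *pool* is a list of examples $y_1,\dots,y_M$. It defines $\Omega=[M]\times\{\pm1\}$, where $(i,b)$ is the equation $p_x(y_i)=b$ in the unknown $x$.

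**Definition 3** *$\mathcal P^*$ is* $(S,n,M)$-RRHS-refutable *if, for every pool of $M$ examples, some SDP circuit of size at most $S$ refutes $n$ random constraints.*

The pool is worst case and the circuit may depend on it. A circuit that works for all left-hand sides, as Vadhan requires, works in particular for left-hand sides sampled from a pool.

**Definition 4 (Kearns, 1998)** *A* statistical query (SQ) learner with tolerance $\tau$ *submits functions $g(y,b)\in[-1,1]$. For each it receives $\mathbb E_{y\sim\mathcal D}\,g(y,p_x(y))$ up to an additive error $\tau$. It is* distribution-free *if it succeeds for every $\mathcal D$ without being told $\mathcal D$. Our SQ learners are deterministic and have unrestricted running time.*

**Theorem 5** *There is a constant $C$ such that the following hold for every class $\mathcal P$.*

1. *Suppose $\mathcal P$ has a distribution-free SQ learner with error $1/4$ that makes $Q\ge1$ queries of tolerance $\tau\le1/2$. Then for every $M$, $\mathcal P^*$ is $(S,n,M)$-RRHS-refutable by a single gate, with $S=O(Q+M+1/\tau)$ and $n=O(\log(2Q)/\tau^2)$.*
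2. *Suppose $\mathcal P^*$ is $(S,n,M)$-RRHS-refutable. Let $\ell=\lceil\log(8SM)\rceil$ and $0<\epsilon<1/2$, and suppose $M\ge(n\ell/\epsilon)^C$. Then for every known distribution $\mathcal D$, $\mathcal P$ has an SQ learner with error $\epsilon$, tolerance $\Omega(\epsilon^2/(n\ell^7))$, and $\exp(O(\ell\log^2\ell\,\log^2M))$ queries.*

The inverse tolerance in Item 2 is only polylogarithmic in $S$. This is what makes the statement useful for exponentially large circuits. We derive it from the following criterion.

**Definition 6** *A* planting *is a distribution on $X$ together with functions $\Delta_x:\Omega\to\mathbb R$ such that $\Delta_x(a)=-1$ whenever $a\notin \mathrm{Sat}(x)$. For $0<\lambda\le N$, it is* $(\lambda,D)$-quiet *if $0\le1+\Delta_x\le N/\lambda$ and*
$$\mathbb E_{x,x'}\,|\langle\Delta_x,\Delta_{x'}\rangle|^d\le d!/\lambda^d\qquad(1\le d\le D).$$
*Here $x,x'$ are independent and $\langle\Delta_x,\Delta_{x'}\rangle=\frac1N\sum_a\Delta_x(a)\Delta_{x'}(a)$.*

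One should view $1+\Delta_x$ as the relative frequency of constraints in a system planted at $x$. Moments of this kind are standard in SQ and low-degree lower bounds (Brennan et al., 2021). Quietness is preserved when $\lambda$ or $D$ decreases.

**Theorem 7** *There is a constant $C_1$ with the following property. Suppose an SDP circuit of size at most $S$ refutes $n$ random constraints, and let $\ell=\lceil\log(4SN)\rceil$.*

1. *If the circuit is a single gate with inputs $\Omega$, then no planting is $(\lambda,D)$-quiet for $D=\lceil C_1\ell\log^2\ell\rceil$ and $\lambda=C_1n$.*
2. *In general, no planting is $(\lambda,D)$-quiet for $D=\lceil C_1\ell\log N\log^2\ell\rceil$ and $\lambda=C_1nD\ell^3$.*

We prove Theorem 7 in Sections 3 and 4.

**Proof of Theorem 5**

*Item 1.* We use a reference distribution, as in Feldman (2017). Fix a pool and answer every query by its mean under the uniform distribution on $\Omega$. We may assume that the learner stops after $Q$ queries with some hypothesis, whatever answers it gets. This produces queries $g_1,\dots,g_Q$ and a hypothesis $h$. Let $g_0(y,b)=bh(y)$, which has mean zero. Let $\Gamma$ be the list of the $2Q+2$ functions $\pm(g_j-\mathbb Eg_j)/2$.

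Consider any distribution on $\mathrm{Sat}(x)$. Either some answer was wrong for it by more than $\tau$, or $h$ has error at most $1/4$ under it. In both cases some member of $\Gamma$ has mean at least $\tau/2$ under it. By the minimax theorem, some convex combination $\gamma$ of $\Gamma$ is at least $\tau/2$ on all of $\mathrm{Sat}(x)$.

Let $\mathcal K$ be the simplex of coefficients of such combinations, and let $h_a=(\tau/2-\gamma(a))/2$. Every satisfiable system gives a feasible program. For $n=O(\log(2Q)/\tau^2)$ random constraints, Hoeffding's inequality shows that with probability at least $2/3$ all members of $\Gamma$ have empirical mean at most $\tau/4$. The program is then infeasible with margin $\tau/8$.

*Item 2.* Take $D,\lambda$ from Item 2 of Theorem 7 with $N=2M$, so that $\lambda=O(n\ell^7)$. Put
$$\gamma=\epsilon^2/(100\lambda),\qquad T=\lceil2(4\lambda/\gamma^2)^D\rceil.$$
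Let $\psi$ be a $[-1,1]$-valued function with $\mathbb E_{\mathcal D}(1-|\psi|)>\epsilon/2$. We claim that there are no $T$ concepts whose residuals $p_x-\psi$ have pairwise inner products under $\mathcal D$ of absolute value at most $\gamma$.

Suppose there are. Let $\psi'=(1-\gamma)\psi$. The residuals with respect to $\psi'$ have inner products at most $5\gamma$ in absolute value. Define
$$\Delta_x(y,b)=\frac{1+bp_x(y)}{1+b\psi'(y)}-1,\qquad \omega=\frac{(1-\psi'^2)^2}{1+\psi'^2}.$$
Then $\Delta_x=-1$ on violated equations and $0\le1+\Delta_x\le2/\gamma$. Also $\mathbb E\omega\ge\frac12\mathbb E(1-|\psi|)^2\ge\epsilon^2/8$. Averaging over a uniform $b$ gives
$$\mathbb E_b\,\Delta_x\Delta_{x'}=(p_x-\psi')(p_{x'}-\psi')/\omega .$$

Sample a pool from the distribution proportional to $\omega\mathcal D$. For $x\ne x'$, the expectation of $\langle\Delta_x,\Delta_{x'}\rangle$ has absolute value at most $40\gamma/\epsilon^2=0.4/\lambda$. If $C$ is large, $M$ exceeds a large multiple of $\lambda^2\gamma^{-4}\log T$. By Hoeffding's inequality, some pool makes all these inner products at most $1/(2\lambda)$ in absolute value. For the uniform distribution on the $T$ concepts,
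$$\mathbb E|\langle\Delta_x,\Delta_{x'}\rangle|^d\le(2\lambda)^{-d}+(4/\gamma^2)^d/T\le\lambda^{-d}\qquad(1\le d\le D).$$
Since $2/\gamma\le N/\lambda$, this planting is $(\lambda,D)$-quiet. That contradicts Theorem 7 and proves the claim.

The learner now follows Feldman (2012). It maintains a $[-1,1]$-valued function $\psi$, initially zero, and forms a list of functions in each round. The list contains $\mathrm{sign}\,\psi$. If $\mathbb E(1-|\psi|)>\epsilon/2$, it also contains $(p_{x'}-\psi)/2$ for every $x'$ in a maximal family whose residuals are nearly orthogonal as above. By the claim, the list has at most $T$ members.

Suppose $\mathrm{sign}\,\psi$ has error greater than $\epsilon$ for the target $p_x$. Then some listed $g$ has $|\langle p_x-\psi,g\rangle|\ge\gamma/2$. Indeed, if $\mathbb E(1-|\psi|)\le\epsilon/2$, then $g=\mathrm{sign}\,\psi$ gives an inner product below $-\epsilon$. Otherwise use maximality or, if $x$ is in the family, the bound $\|p_x-\psi\|_2^2\ge\epsilon$.

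Knowing $\mathcal D$, the learner estimates these inner products within $\gamma/8$. If no estimate reaches $3\gamma/8$ in absolute value, it outputs $\mathrm{sign}\,\psi$. Otherwise it adds $\pm\gamma g/4$ to $\psi$, with the sign of the estimate, and clips to $[-1,1]$. This lowers $\|p_x-\psi\|_2^2$ by at least $\gamma^2/16$. So there are $O(T/\gamma^2)=M^{O(D)}$ queries in all. ■

## 3. Deleting Constraints

Let $\mu_\rho$ be the distribution on subsets of a finite set that includes each element independently with probability $\rho$. Its *odds* are $o=\rho/(1-\rho)$. The functions
$$\phi_W(G)=\prod_{a\in W}\frac{G_a-\rho}{\sqrt{\rho(1-\rho)}}$$
form an orthonormal basis. We write $\hat F(W)$ for the coefficients of $F$ and $F^{=d}$ for its part of degree $d$.

If $\rho<\rho'$, we obtain $G\sim\mu_\rho$ from $G'\sim\mu_{\rho'}$ by keeping each element with probability $\rho/\rho'$. With each $\phi_W$ normalized for the density of its argument, a one-coordinate calculation gives
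$$\mathbb E[\phi_W(G)\mid G']=(o/o')^{|W|/2}\phi_W(G').\tag{1}$$

For a function $\Psi$ whose values are possibly rectangular complex matrices, put $|\Psi|^2=\Psi^*\Psi$ and $\|\Psi\|_q=(\mathbb E\,\mathrm{tr}|\Psi|^q)^{1/q}$. Let $\|\Psi\|_\infty$ be the largest operator norm of a value.

We use Stein's interpolation theorem for these norms (see Pisier and Xu, 2003). Let $A_\zeta$ be a bounded analytic family of linear maps on the strip $0\le\mathrm{Re}\,\zeta\le1$. If $\|A_\zeta\|_{\infty\to\infty}\le1$ on the left edge and $\|A_\zeta\|_{2\to2}\le\beta$ on the right edge, then $\|A_\zeta\|_{4\to4}\le\sqrt\beta$ on the middle line. Constant families are allowed.

**Lemma 8** *There is a constant $C_0\ge20$ such that the following holds. Let $G\subseteq G'$ be as above, with $o'=2^{34}o$, and let $L\ge2$. For every PSD-valued function $F$ there is a PSD-valued function $P$ of degree at most $C_0L\log^2L$ such that*
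$$\big\|\mathbb E[F(G)\mid G']-P(G')\big\|_2\le2^{-10L}\|F\|_2 .$$

Neither bound depends on the density, the number of coordinates, or the dimension of the matrices.

**Proof** Let $K=2^I$ be the least power of two that is at least $30L$. Perform the deletion in stages,
$$G=G_0\subseteq G_1\subseteq\dots\subseteq G_{2K}=G',$$
where consecutive odds have ratio $\theta$ and $\theta^K=2^{-17}$. We first analyze the stages from $0$ to $K$. The same analysis applies to any $K$ consecutive stages.

*Step 1: an expansion into squares.* Imagine that each element of a set $W$ survives each step independently with probability $\theta$. A *history of length $t$* is a sequence $\eta=(Y_1,\dots,Y_t)$ of disjoint sets, with union $Y$. Let $\pi_W(\eta)$ be the probability that, for all $j\le t$, the elements dying at step $j$ are exactly $Y_j$. For any matrix-valued $\Phi(G_0)$ define
$$\Phi_\eta(G_t)=\frac{\mathbf 1[Y\subseteq G_t]}{\rho_t^{|Y|/2}}\sum_{W\supseteq Y}\sqrt{\pi_W(\eta)}\;\hat\Phi(W)\,\phi_{W\setminus Y}(G_t),$$
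where $\rho_t$ is the density of $G_t$.

The conditional variance of $\phi_a(G_t)$ given $G_{t+1}$ vanishes when $a\notin G_{t+1}$, and by (1) its mean is $1-\theta$. So for matrices $A,B$,
$$\mathbb E\big[|A+B\phi_a(G_t)|^2\mid G_{t+1}\big]=|A+\sqrt\theta B\phi_a(G_{t+1})|^2+(1-\theta)\frac{\mathbf 1[a\in G_{t+1}]}{\rho_{t+1}}|B|^2 .$$
Also, $\mathbf 1[a\in G_t]/\rho_t$ has conditional expectation $\mathbf 1[a\in G_{t+1}]/\rho_{t+1}$. Applying these two facts one coordinate at a time gives
$$\mathbb E\big[|\Phi_\eta|^2\mid G_{t+1}\big]=\sum_{\eta'}|\Phi_{\eta'}|^2,\tag{2}$$
where $\eta'$ ranges over the one-step extensions of $\eta$. By orthogonality,
$$\|\Phi_\eta\|_2^2=\sum_W\pi_W(\eta)\|\hat\Phi(W)\|_{\mathrm F}^2,\tag{3}$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

*Step 2: a stopping rule.* For $0\le i\le I$ let $b_i=4\cdot2^i(i+1)^2$, and write $b=b_I$. Stop a history at the first time $2^i$ by which more than $b_i$ elements have died. Let $A_i\Phi$ be the vertical stack of the matrices $\Phi_\eta$ over the histories of length $2^i$ that stop at that time. Let $A_*\Phi$ be the stack over the histories of length $K$ that never stop.

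By (2), $|A_i\Phi|^2\preceq\mathbb E[|\Phi|^2\mid G_{2^i}]$. So each $A_i$ is a contraction for $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and hence for $\|\cdot\|_4$. The same is true of $A_*$.

Now take $\Phi=F^{1/2}$, so that $\|\Phi\|_4^2=\|F\|_2$, and let $F_i=|A_i\Phi|^2$. By (2),
$$\mathbb E[F\mid G_K]=|A_*\Phi|^2+\sum_{i=0}^I\mathbb E[F_i\mid G_K].\tag{4}$$

*Step 3: the stopped parts shrink.* The history of length one with no deaths does not stop, and its matrix is $\mathbb E[\Phi\mid G_1]$. Let $\Phi',\Phi''$ be independent copies of $\Phi$ given $G_1$. Then
$$0\preceq F_0\preceq\mathbb E[\Phi^2\mid G_1]-\mathbb E[\Phi\mid G_1]^2=\tfrac12\mathbb E[(\Phi'-\Phi'')^2\mid G_1].$$
For PSD matrices $A,B$ we have $\mathrm{tr}(A-B)^4\le\mathrm{tr}A^4+\mathrm{tr}B^4$. This follows from $-B\preceq A-B\preceq A$ and monotonicity of eigenvalues. Jensen's inequality therefore gives $\|F_0\|_2^2\le\frac12\|\Phi\|_4^4$, that is,
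$$\|F_0\|_2\le2^{-1/2}\|F\|_2.\tag{5}$$

Next let $i\ge1$, and condition on exactly $j>b_i$ elements of $W$ dying by time $2^i$. Each of them independently dies by time $2^{i-1}$ with probability at least $1/2$. By Hoeffding's inequality, the probability that at most $b_{i-1}$ do so is at most
$$\exp\Big(-\frac{(j-2b_{i-1})^2}{2j}\Big)\le\exp\Big(-\frac{(b_i-2b_{i-1})^2}{2b_i}\Big)\le e^{-4\cdot2^i}.$$
This bounds the probability of stopping at time $2^i$, for every $W$. By (3), $\|A_i\|_{2\to2}\le e^{-2\cdot2^i}$. By interpolation, $\|A_i\|_{4\to4}\le e^{-2^i}$. Hence
$$\|F_i\|_2\le e^{-2\cdot2^i}\|F\|_2\qquad(i\ge1).\tag{6}$$

*Step 4: the remaining part is nearly of low degree.* Let $T_z$ multiply the part of degree $d$ by $z^d$. For $z\in[0,1]$ this is an averaging operator, so $\|T_zA_*\|_{\infty\to\infty}\le1$.

Let $|z|\le256$. The terms defining $\Phi_\eta$ stay orthogonal under $T_z$, and the term indexed by $W$ has degree at most $|W|$. The probability that at most $b$ elements of $W$ die in $K$ steps is at most $2^{|W|}2^{-17(|W|-b)}$. Therefore
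$$\|T_zA_*\|_{2\to2}^2\le\max_W\,256^{2|W|}\,2^{|W|}\,2^{-17(|W|-b)}=2^{17b}.$$

Interpolate with $z=(1+\xi)^2/(4\xi)$ and $\xi=256^\zeta$. The left edge of the strip maps into $[0,1]$, and the right edge maps into $|z|\le256$. The middle line maps onto an ellipse around $0$ on which $|z|\ge225/64>3$. On that ellipse $\|T_zA_*\|_{4\to4}\le2^{5b}$. The maximum principle and Cauchy's estimate give
$$\|(A_*\Phi)^{=d}\|_4\le2^{5b}3^{-d}\|\Phi\|_4 .$$
Let $\Psi$ be the part of $A_*\Phi$ of degree at most $6b$. Then $\|A_*\Phi-\Psi\|_4\le2^{-4b}\|\Phi\|_4$, and Hölder's inequality gives
$$\big\||A_*\Phi|^2-|\Psi|^2\big\|_2\le3\cdot2^{-4b}\|F\|_2.\tag{7}$$

*Step 5: iteration.* Let $\mathcal C$ be the convex cone of PSD-valued functions of degree at most $12b=O(L\log^2L)$. Conditional expectation along the chain preserves $\mathcal C$, by (1), and contracts $\|\cdot\|_2$.

Let $\varepsilon_t$ be the supremum of the distance from $\mathbb E[F(G_t)\mid G_{2K}]$ to $\mathcal C$, over PSD-valued $F$ with $\|F\|_2\le1$. Always $\varepsilon_t\le1$. For $t<K$, applying (4)–(7) from stage $t$ gives
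$$\varepsilon_t\le2^{-1/2}\varepsilon_{t+1}+\sum_{i=1}^Ie^{-2\cdot2^i}\varepsilon_{t+2^i}+3\cdot2^{-4b}.$$
We have $2^{-1/2}e^{1/4}+\sum_{i\ge1}e^{-(7/4)2^i}<0.95$. Since $b\ge4K$, we also have $3\cdot2^{-4b}\le0.05\,e^{-K/4}$. Downward induction gives $\varepsilon_t\le e^{-(K-t)/4}$, this being trivial for $t\ge K$. Thus $\varepsilon_0\le e^{-K/4}<2^{-10L}$. ■

The next proposition is the lower bound for one SDP. We allow a weight $u$ on the systems because Section 4 needs it.

**Proposition 9** *Let $L\ge\max(2,\log N)$ and $D\ge C_0L\log^2L$, and fix a $(\lambda,D)$-quiet planting. Let $\Lambda\ge1$ and $0<\rho N\le2^{-36}\lambda/\Lambda^2$. Let $\Omega'\subseteq\Omega$, and let $u:2^{\Omega'}\to[0,2^L]$ satisfy, under $\mu_\rho$,*
$$\mathbb Eu=1,\qquad\|u^{=d}\|_2\le\Lambda^d\quad(d\ge1).$$
*Then for $\delta\ge2^{-L}$, the matrix $H(G,x)=u(G)(\mathrm{viol}(G,x)-\delta)$ does not have PSD rank at most $2^L$. Here $G\subseteq\Omega'$, and $x$ ranges over the support of the planting.*

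**Proof** Write $\Delta_x^W=\prod_{a\in W}\Delta_x(a)$, with $W$ always a subset of $\Omega'$. For $|v|\le1$ and $d\le D$, enlarging the sum to all ordered $d$-tuples from $\Omega$ gives
$$\sum_{|W|=d}\big(\mathbb E_x\,v(x)\Delta_x^W\big)^2\le\frac{N^d}{d!}\,\mathbb E_{x,x'}\,v(x)v(x')\langle\Delta_x,\Delta_{x'}\rangle^d\le(N/\lambda)^d.\tag{8}$$
We test $H$ against the truncated likelihood ratio, as in pseudocalibration (Barak et al., 2019; Brown-Cohen and Raghavendra, 2020). Define
$$\mathcal L[h]=\mathbb E_x\,\mathbb E_{G\sim\mu_\rho}\Big[h(G,x)\sum_{|W|\le D}o^{|W|/2}\Delta_x^W\phi_W(G)\Big].$$
Since $o\le2\rho$, Cauchy–Schwarz and (8) give
$$\mathcal L[u]\ge1-\sum_{d\ge1}(\Lambda^2oN/\lambda)^{d/2}\ge1/2.\tag{9}$$

Suppose $a\in G\setminus\mathrm{Sat}(x)$. Then $\sqrt o\,\Delta_x(a)\phi_a(G)=-1$, so the terms $W$ and $W\cup\{a\}$ in $\mathcal L$ cancel. Only the sets of size $D$ that avoid $a$ remain. Apply (8) with $v(x)=\mathbf 1[a\notin\mathrm{Sat}(x)]$ and sum over $a$ to get
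$$|\mathcal L[u\cdot\mathrm{viol}]|\le N2^L(oN/\lambda)^{D/2}\le2^{2L-D/2}\le2^{-8L}.\tag{10}$$
By (9) and (10), $\mathcal L[H]\le2^{-8L}-2^{-L-1}$.

Now suppose $H(G,x)=\langle U(G),V(x)\rangle$ with PSD matrices of dimension $r\le2^L$. We normalize the factors, in the spirit of Briët, Dadush, and Pokutta (2015). Restrict to the span of the ranges of the $V(x)$. Change basis so that a matrix of largest determinant in their convex hull is the identity. First-order optimality gives $\mathrm{tr}V(x)\le r$. Since the identity is in the convex hull, $\mathrm{tr}U(G)\le\max H\le2^{2L}$.

Apply Lemma 8 to $U$, obtaining $P$, and let $F=\mathbb E[U\mid G']$. Note that $o'N/\lambda\le1/2$. By (1),
$$\mathcal L[H]=\sum_{|W|\le D}o'^{\,|W|/2}\big\langle\hat F(W),\ \mathbb E_x\,\Delta_x^WV(x)\big\rangle .$$
Given $x$, let $Z$ contain each $a\in\Omega'$ independently with probability $\rho'(1+\Delta_x(a))\in[0,1]$. Then $\mathbb E[\phi_W(Z)\mid x]=o'^{\,|W|/2}\Delta_x^W$. Since $P$ has degree at most $D$, replacing $F$ by $P$ in the sum turns it into $\mathbb E\langle P(Z),V(x)\rangle\ge0$.

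To bound the effect of this replacement, apply (8) to each of the $r^2$ entries of $V/r$. The sum changes by at most
$$\|F-P\|_2\Big(r^4\sum_{d\ge0}2^{-d}\Big)^{1/2}\le\sqrt2\cdot2^{-6L}.$$
So $\mathcal L[H]\ge-\sqrt2\cdot2^{-6L}$, which contradicts the upper bound. ■

**Proof of Theorem 7, Item 1** Draw a Poisson number of uniform constraints, with mean $10n$. The resulting set has distribution $\mu_\rho$, where $\rho=1-e^{-10n/N}\le10n/N$. By Chebyshev's inequality, at least $n$ constraints are drawn with probability at least $7/8$.

Let every gate output 1 exactly on its Yes set. Any SDP circuit is then monotone. So a circuit that refutes $n$ random constraints accepts $G\sim\mu_\rho$ with probability at least $1/2$.

For a single gate of size $R\le S$, soundness says that every $\mathrm{Sat}(x)$ lies in No. Let $u=\mathbf 1_{\mathrm{Yes}}/\mu_\rho(\mathrm{Yes})\le2$. If a quiet planting existed, Definition 1 would contradict Proposition 9 with $L=\ell$, $\Lambda=2$ and $\delta=1/R$. ■

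## 4. Reductions from Circuits to Gates

Merging gates directly can shrink the margin exponentially in the depth. We instead use the approximation method of Razborov (1985). Its combinatorial step will be a decomposition into spread families (Kupavskii and Zakharov, 2024; see also Cavalar, Kumar, and Rossman, 2022). To apply Proposition 9 to such a family, we need a level-$d$ inequality. The following version uses the replacement argument of Keevash, Lifshitz, Long, and Minzer (2024).

**Lemma 10** *Let $\rho\le1/2$ and let $w\ge2$ be even. Suppose $0\le u\le2^w$ and $\mathbb E[u\mid T\subseteq G]\le2^{|T|}$ for every set $T$, including the empty set. Then $\|u^{=d}\|_2\le\Lambda^d$ for all $d\ge0$, where $\Lambda=6w^{3/2}$.*

**Proof** Let $\sigma^2=\rho(1-\rho)$ and $\partial_af=f|_{a\in G}-f|_{a\notin G}$. Write $\partial_J$ for the composition of the $\partial_a$ over $a\in J$. For real $\alpha,\beta$ and a uniform sign $\chi$,
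$$\mathbb E\big(\alpha+\beta(G_a-\rho)/w\big)^w\le\alpha^w+\sigma^2(\alpha^{w-2}\beta^2+\beta^w)\le\mathbb E(\alpha+\sigma\beta\chi)^w+\sigma^2\beta^w .$$
The first inequality uses $|\mathbb E(G_a-\rho)^j|\le\sigma^2$ for $j\ge2$, and $\sum_{j\ge2}\binom wjw^{-j}<1$.

Apply this to each coordinate of a function $f=f^{=d}$. Then use Bonami's inequality, $\|g\|_w\le w^{d/2}\|g\|_2$ for polynomials $g$ of degree at most $d$ in uniform signs (O'Donnell, 2014). The result is
$$\|f\|_w^w\le w^{3dw/2}\sum_J\sigma^{2|J|}\|\partial_Jf\|_2^w.\tag{11}$$
By Parseval's identity, $\sum_J\sigma^{2|J|}\|\partial_Jf\|_2^2=2^d\|f\|_2^2$.

We now induct on $d$, the case $d=0$ being immediate. Write $\mathbb E_a$ for averaging over coordinate $a$. Then $\partial_au=(u|_{a\in G}-\mathbb E_au)/(1-\rho)$, and both $\frac12u|_{a\in G}$ and $\mathbb E_au$ satisfy the hypotheses of the lemma. So $\partial_Ju$ is a linear combination of such functions, with coefficients of total absolute value at most $6^{|J|}$. For $f=u^{=d}$ and $1\le|J|\le d$, induction gives
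$$\|\partial_Jf\|_2\le6^{|J|}\Lambda^{d-|J|}\le\Lambda^d.$$

Suppose $\|f\|_2>\Lambda^d$. Then $\|\partial_Jf\|_2\le\|f\|_2$ for all $J$, so (11) gives $\|f\|_w\le(2w^{3/2})^d\|f\|_2$. Also $\|u\|_{w/(w-1)}\le2$, because $\mathbb Eu\le1$ and $u\le2^w$. Hence
$$\|f\|_2^2=\mathbb E[uf]\le2(2w^{3/2})^d\|f\|_2\le\Lambda^d\|f\|_2,$$
a contradiction. ■

**Proof of Theorem 7, Item 2** Suppose a $(\lambda,D)$-quiet planting exists, and take $\rho$ as in the proof of Item 1. Let $w$ be the even member of $\{\ell,\ell+1\}$, and put $L=\lceil3w\log N\rceil$ and $\Lambda=6w^{3/2}$. For large $C_1$ we have $D\ge C_0L\log^2L$.

*Conditioning the planting.* Let $B\subseteq X$ have probability at least $2^{-L}$. For $d\le D$,
$$\mathbb E\big[|\langle\Delta_x,\Delta_{x'}\rangle|^d\ \big|\ x,x'\in B\big]\le(2^{2L}D!/\lambda^D)^{d/D}\le(2D/\lambda)^d .$$
So the planting conditioned on $B$ is $(\lambda',D)$-quiet, where $\lambda'=\lambda/(2D)=C_1n\ell^3/2$. For large $C_1$ we have $\rho N\le10n\le2^{-36}\lambda'/\Lambda^2$. Thus Proposition 9 applies to every such conditioned planting.

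*Narrow DNFs.* Call a monotone DNF *narrow* if its terms have size at most $w$. For a narrow $f$ put
$$E_f(G,x)=\mathrm{viol}(G,x)-f(G)\big(1-f(\mathrm{Sat}(x))\big).$$
Let $T(G)$ be the first term contained in $G$, or $\bot$ if there is none. If $T$ is a term and $f(\mathrm{Sat}(x))=0$, let $a(T,x)$ be the first element of $T\setminus\mathrm{Sat}(x)$. In all other cases let $a(T,x)=\bot$. Then
$$E_f(G,x)=\sum_{T,a}\mathbf 1[T(G)=T,\ a\in G]\cdot\mathbf 1[a\notin\mathrm{Sat}(x),\ a\ne a(T,x)],$$
where $T$ ranges over the terms and $\bot$, and $a$ over $\Omega$. So $E_f$ has PSD rank at most $2N^{2w+1}$.

*Approximating a gate.* We assign a narrow DNF to each wire, in topological order. Input wires are narrow DNFs already. Consider a gate of size $R$ whose inputs have been assigned $\mathbf f=(f_1,\dots,f_q)$. Let
$$\mathcal G=\{G:\mathbf f(G)\in\mathrm{Yes}\},\qquad\mathcal X=\{x:\mathbf f(\mathrm{Sat}(x))\in\mathrm{No}\}.$$
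Set $f_i=0$ for $q<i\le R$. Then
$$R\cdot\mathrm{viol}(G,x)-1/R=\big(|\mathbf f(G)\setminus\mathbf f(\mathrm{Sat}(x))|-1/R\big)+\sum_{i=1}^RE_{f_i}(G,x).$$
Hence, on $\mathcal G\times\mathcal X$, the matrix $\mathrm{viol}-1/R^2$ has PSD rank at most $R+2RN^{2w+1}\le2^L$.

We will find a narrow DNF $f$ such that
$$\Pr_{G\sim\mu_\rho}[G\in\mathcal G,\ f(G)=0]\le2^{-w},\qquad\Pr_x[x\in\mathcal X,\ f(\mathrm{Sat}(x))=1]\le2^{-w}.\tag{12}$$
Start with $\mathcal G'=\mathcal G$. While $\mu_\rho(\mathcal G')>2^{-w}$, choose $W$ maximizing
$$2^{-|W|}\Pr[G\in\mathcal G'\mid W\subseteq G],$$
add the term $W$ to $f$, and remove all supersets of $W$ from $\mathcal G'$. Comparison with the empty set shows that $|W|<w$ and that the conditional probability exceeds $2^{-w}$. The process terminates, and the first inequality in (12) holds.

For the second, consider the step at which $W$ was chosen. For $G\subseteq\Omega\setminus W$, let $u(G)$ be the indicator of $W\cup G\in\mathcal G'$, normalized to have mean 1. Then $u\le2^w$, and maximality gives $\mathbb E[u\mid T\subseteq G]\le2^{|T|}$. So Lemma 10 applies to $u$.

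Let $B_W=\{x\in\mathcal X:W\subseteq\mathrm{Sat}(x)\}$. For $x\in B_W$ we have $\mathrm{viol}(W\cup G,x)=\mathrm{viol}(G,x)$. So on these columns, $u(G)(\mathrm{viol}(G,x)-1/R^2)$ has PSD rank at most $2^L$. Since $1/R^2\ge2^{-L}$, Proposition 9 forces $\Pr[B_W]<2^{-L}$. A union bound over the at most $N^{2w}$ terms proves the second inequality.

*The output.* Let $f$ be the DNF assigned to the output wire. There are at most $S$ gates, and $S2^{-w}\le1/8$.

On a random $G$, let the gates output 1 exactly on their Yes sets. Unless one of the errors bounded in (12) occurs, every wire is at most its assigned DNF. So $\Pr[f(G)=1]\ge3/8$.

On $\mathrm{Sat}(x)$, let the gates output 0 exactly on their No sets. Unless an error occurs, every wire is at least its assigned DNF. By soundness, $B=\{x:f(\mathrm{Sat}(x))=0\}$ has probability at least $7/8$.

On $f^{-1}(1)\times B$, the matrix $\mathrm{viol}-1$ equals $E_f$, which has PSD rank at most $2^L$. This contradicts Proposition 9 with $u=f/\mathbb Ef\le3$. ■

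## 5. Refuting $k$-SAT and DNF

A random $k$-SAT clause on $s$ variables consists of $k$ independent uniform literals, so $N=(2s)^k$. A random $k$-XOR equation is $x_{i_1}\cdots x_{i_k}=b$, with independent uniform indices and a uniform sign, so $N=2s^k$.

**Proposition 11** *For $k\ge3$ and every $D\ge1$, both problems have a $(\lambda,D)$-quiet planting with $\lambda=e^{-1}(s/k)^{k/2}D^{1-k/2}$.*

**Proof** Take $x$ uniform in $\{\pm1\}^s$. For a clause, let $\Delta_x=1$ if an odd number of its literals are true, and $\Delta_x=-1$ otherwise. For an equation, let $\Delta_x=bx_{i_1}\cdots x_{i_k}$. In both cases $\Delta_x=-1$ on violated constraints, $1+\Delta_x\le2\le N/\lambda$, and
$$\langle\Delta_x,\Delta_{x'}\rangle=\Big(\frac1s\sum_ix_ix_i'\Big)^k .$$
By Khintchine's inequality, the $d$th absolute moment is at most $(kd/s)^{kd/2}$. For $d\le D$ this is at most $(d/(e\lambda))^d\le d!/\lambda^d$. ■

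**Corollary 12** *Fix $k\ge3$ and $\epsilon>0$, and let $s\le n\le s^{k/2-\epsilon}$. If an SDP circuit of size $S$ refutes $n$ random $k$-SAT clauses, or $n$ random $k$-XOR equations, then*
$$\log S=\Omega\big((s^{k/2}/n)^{2/(k+6)}/\log^3s\big).$$
*If the circuit is a single gate with inputs $\Omega$, then*
$$\log S=\Omega\big((s^{k/2}/n)^{2/(k-2)}/\log^2s\big).$$

**Proof** We may assume $\ell\le s^2$. Theorem 7 and Proposition 11 give $D^{k/2}\ell^3=\Omega(s^{k/2}/n)$ with $D=O(\ell\log^3s)$. For a single gate they give $D^{k/2-1}=\Omega(s^{k/2}/n)$ with $D=O(\ell\log^2s)$. Finally, $\ell=\log S+O(\log s)$. ■

This is the assumption of Daniely and Shalev-Shwartz (Assumption 13 in Vadhan, 2017), with SDP circuits in place of polynomial-time algorithms. For 3-SAT with $O(s)$ clauses, one gate needs size $2^{\Omega(s/\log^2s)}$. With a large enough multiple of $s^{1.4}$ clauses, short witnesses of unsatisfiability exist (Feige, Kim, and Ofek, 2006). Even there, one gate needs size $\exp(\tilde\Omega(s^{1/5}))$ and a circuit needs size $\exp(\tilde\Omega(s^{1/45}))$.

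**Corollary 13** *Fix $0<\epsilon<1$ and let $s$ be large. There is a pool of $s^{O(\log s)}$ DNF formulas, each with $s$ variables and at most $s$ terms, with the following property. Every SDP circuit that refutes $n\le s^{(\epsilon/3)\log s}$ random equations $\varphi(x)=b$ from this pool has size greater than $2^{s^{1-\epsilon}}$.*

**Proof** Use the left-hand sides of $k$-XOR with $k=\lfloor\log s\rfloor$. Each is a DNF with at most $s$ terms. For $S=2^{s^{1-\epsilon}}$, Item 2 of Theorem 7 has $D=s^{1-\epsilon+o(1)}$. Proposition 11 then gives $\lambda=s^{(\epsilon/2-o(1))\log s}$, which exceeds $C_1nD\ell^3$. ■

Vadhan obtains exponential time bounds for DNF with quasipolynomially many equations from a strengthened form of the $k$-SAT assumption. Corollary 13 is the unconditional counterpart for SDP circuits.

## 6. Relation to Other Lower Bounds

The matrix in Definition 1 comes from work connecting monotone computation to extended formulations (Göös, Jain, and Watson, 2018; Hrubeš, 2020). Circuits of linear programming gates were introduced by Oliveira and Pudlák (2019). Their gates have real outputs and no precision requirement, and our theorem does not cover that model.

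Feldman, Perkins, and Vempala (2018) derived limitations of convex relaxations from SQ lower bounds. Their bounds on dimension are polynomial for fixed $k$. The recent exponential SDP bound that appears closest to Section 3 is arXiv:2612.35578, which is based on bounded independence. In Lemma 8, the histories are modelled on photon counting in a lossy channel. The use of analyticity to truncate in $L_4$ follows Mendel and Naor (2014).

Our contribution is to reach exact refutation of random systems, and to do so for circuits of programs. The table compares the settings.

| Work | Systems | Model | Task |
|---|---|---|---|
| Grigoriev; Schoenebeck; Kothari et al. | random | sum-of-squares hierarchy | exact refutation |
| Lee et al.; Kothari and Lin | worst case | one SDP | approximation |
| arXiv:2612.35578, for 3-SAT | fixed scopes | one LP or SDP | approximation |
| Brown-Cohen and Raghavendra | random | one LP | strong refutation |
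| Göös et al. (2019) | worst-case 3-XOR | monotone Boolean circuits | exact refutation |
| Theorem 7 | random | circuits of SDPs, precision charged | exact refutation |

For exact refutation it is essential that the left-hand sides are sampled after the circuit is fixed. If the left-hand sides of $s+2$ XOR equations are known in advance, two independent linear dependencies among them can be built into the circuit. Checking these takes a polynomial-size monotone formula in the inputs $(i,b)$, and it refutes a random right-hand side with probability $3/4$. Random deletion destroys such fixed dependencies, while keeping every satisfiable system satisfiable.
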